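\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate,mathrsfs,stmaryrd}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\let\O\undefined
\DeclareMathOperator{\O}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\Un}{U}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Rie}{\mathsf{Rie}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\kn}{\varowedge}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}

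\begin{document}
\title[Lanczos potentials beyond dimension four]{Lanczos potentials beyond dimension four: Grassmannians, symmetric spaces, and generic metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Grassmannian $\Gr(k,\mathbb{R}^n)$ has no Lanczos potential on any nonempty open set when $2\le k\le n-2$ and $n\ge5$. More generally, we classify the Riemannian locally symmetric spaces of dimension at least four that have local Lanczos potentials; the irreducible ones are exactly the real and complex space forms. We also answer the question, left open by Edgar and H\"oglund, of whether every metric in dimensions five and six has a local Lanczos potential. In dimension five there are analytic metrics of every signature that have none, and yet an analytic metric has one near every point where its Weyl tensor avoids a certain proper algebraic set. In every dimension at least six and every signature, an open dense set of smooth metrics has no smooth Lanczos potential on any nonempty open set.
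\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The electromagnetic field is the derivative of a vector potential. In 1962 Lanczos \cite{Lanczos} proposed that the Weyl curvature is likewise the derivative of a tensor. A \emph{Lanczos potential} of a pseudo-Riemannian manifold of dimension $m\ge4$ is a $3$-tensor $L_{abc}=-L_{bac}$ such that
\begin{equation}\label{eq:classical}
\W_{abcd}=\text{trace-free part of }\bigl(L_{ab[c;d]}+L_{cd[a;b]}\bigr),\qquad L_{[abc]}=0,
\end{equation}
where $\W$ is the Weyl tensor. In dimension four every analytic metric has such a potential locally \cite{AE01,BC83,Illge}.

Lai, Lim, and Ye \cite{LLY} used the involution model
\[
\Gr(k,\mathbb{R}^n)\cong\{Q\in\mathbb{R}^{n\times n}: Q^\tp=Q,\; Q^2=I,\; \tr(Q)=2k-n\}
\]
to give matrix formulas for some twenty curvatures of the Grassmannian. The Lanczos potential is missing from their list, and they point out in \cite[Section~8]{LLY} that it is unclear whether \eqref{eq:classical} has a solution on the Grassmannian at all. Behind this is an older question: which manifolds of dimension greater than four have Lanczos potentials?

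The goal of this article is to answer the question for all Riemannian symmetric spaces, for generic analytic metrics in dimension five, and for generic smooth metrics in all higher dimensions. Table~\ref{tab:main} gives a sample of the answers.

\begin{table}[h]
\footnotesize
\renewcommand{\arraystretch}{1.3}
\caption{Existence of Lanczos potentials in dimension $m\ge4$. ``Yes'' means near every point; ``no'' means on no nonempty open set.}
\label{tab:main}
\begin{tabular}{@{}lll}
\textsc{manifold} & \textsc{potential} & \textsc{result}\\\hline
$m=4$, analytic & yes & \cite{BC83}\\
$m=5$, analytic, with regular Weyl tensor (Section~\ref{sec:regular}) & yes & Theorem~\ref{thm:five}\\
$m=5$, the Wu manifold $\SU(3)/\SO(3)$ & no & Theorem~\ref{thm:sym}\\
$m=5$, a Lorentzian metric conformal to $\mathrm{H}^2_{\mathbb{C}}\times\mathbb{R}$ & no & Proposition~\ref{prop:lorentz}\\
$m\ge6$, an open dense set of metrics & no & Theorem~\ref{thm:six}\\
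real and complex space forms & yes & Theorem~\ref{thm:sym}\\
all other irreducible Riemannian symmetric spaces & no & Theorem~\ref{thm:sym}\\
$\mathrm{S}^3\times\mathrm{S}^2$ and $\mathrm{S}^2\times\dots\times\mathrm{S}^2$ & yes & Theorem~\ref{thm:sym}\\
$\mathrm{S}^3\times\mathrm{S}^3$ and $\mathrm{S}^3\times\mathrm{S}^2\times\mathrm{S}^2$ & no & Theorem~\ref{thm:sym}\\
$\Gr(2,\mathbb{R}^4)$ & yes, but not globally & Corollary~\ref{cor:grass}\\
$\Gr(k,\mathbb{R}^n)$ with $2\le k\le n-2$, $n\ge5$ & no & Corollary~\ref{cor:grass}
\end{tabular}
\end{table}

\subsection*{What's new}

The first complete existence proof in dimension four is due to Bampi and Caviglia \cite{BC83}. It allows $\W$ to be replaced by any \emph{Weyl candidate}, i.e., any tensor with the same algebraic symmetries. They also argued for existence in dimensions five and six for a variant of the problem, but that argument does not stand; see \cite{Edgar04}. Indeed, Edgar and H\"oglund \cite{EH00} showed that on flat spaces of dimension $m\ge5$ some Weyl candidates have no potential. This says nothing about the Weyl tensor itself, which vanishes there. They later showed \cite{EH02} that for $m\ge7$ the Weyl tensor of $\mathcal{N}\times\mathbb{R}^{m-4}$ has no potential if $\mathcal{N}$ is a Ricci-flat $4$-manifold with $\W_{abcd}\W^{abcd}\ne0$, and they explicitly left dimensions five and six open. Edgar and Senovilla \cite{ES04} found a different potential, a $5$-tensor, that exists locally for analytic metrics in all dimensions. To the best of our knowledge the two open dimensions have remained open, and nothing was known about generic metrics in the others.

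Theorems~\ref{thm:five} and~\ref{thm:six} and Corollary~\ref{cor:all} give the following.

\begin{theorem*}[Lanczos potentials beyond dimension four]
Fix any signature.
\begin{enumerate}[\upshape (a)]
\item There is an analytic metric in dimension five with no Lanczos potential on any nonempty open set.
\item An analytic metric in dimension five has a Lanczos potential near every point at which its Weyl tensor lies outside a certain proper algebraic set.
\item On any manifold of dimension at least six, the metrics with no smooth Lanczos potential on any nonempty open set contain an open dense subset of the space of smooth metrics.
\end{enumerate}
\end{theorem*}

So dimensions four, five, and six all behave differently. The classification of symmetric spaces, reducible ones included, is Theorem~\ref{thm:sym}. Our proofs do not use the integrability conditions of \cite{EH00,EH02}, which in dimension five are described in \cite{EH02} as too complicated to write out. For generic metrics we combine a gauge identity with conformal covariance. For symmetric spaces we use classical harmonic analysis to reduce \eqref{eq:classical} to linear algebra, and then, in the spirit of \cite{LLY}, calculate by hand with small matrices.

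\section{Notations and conventions}\label{sec:note}

Manifolds, metrics, and potentials are smooth unless stated otherwise. We write $\M$ for a manifold of dimension $m\ge4$ and $\g$ for its metric, which may have any signature unless it is called Riemannian. For a $1$-form $\xi$ we write $(\nabla\xi)(X,Y)=(\nabla_X\xi)(Y)$. The sign of the Riemann tensor is such that $\Rie(X,Y,Y,X)\ge0$ on a sphere.

We identify an algebraic curvature tensor $T$ with the biquadratic form $T(X,Y)\coloneqq T(X,Y,Y,X)$. For $1$-forms $\xi,\zeta$ we write
\[
[\xi\zeta]=[\xi,\zeta]\coloneqq\xi(X)\zeta(Y)-\xi(Y)\zeta(X),
\]
and for $2$-forms $\omega,\omega'$ we write $\omega\omega'$ for the curvature tensor $\omega(X,Y)\omega'(X,Y)$. If $e_1,\dots,e_m$ is a basis of $1$-forms, then the products $[e_ie_j][e_ke_l]$ span the curvature tensors. Apart from skew-symmetry, their only linear relations are the Pl\"ucker relations
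\begin{equation}\label{eq:plucker}
[e_ie_j][e_ke_l]+[e_je_k][e_ie_l]+[e_ke_i][e_je_l]=0.
\end{equation}
In particular curvature tensors are graded by their degree in each $e_i$, and we may compare terms of the same multidegree.

For symmetric bilinear forms $h,h'$ and a $1$-form $\xi$, let
\begin{align*}
(h\kn h')(X,Y)&\coloneqq h(X,X)h'(Y,Y)+h(Y,Y)h'(X,X)-2h(X,Y)h'(X,Y),\\
(h\kn\xi)(X,Y,Z)&\coloneqq\xi(X)h(Y,Z)-\xi(Y)h(X,Z).
\end{align*}
Juxtaposition of $1$-forms is the symmetric product, so that $\xi^2\kn\zeta\eta=[\xi\zeta][\xi\eta]$.

We write $\mathbb{W}$ for the space of curvature tensors modulo those of the form $\g\kn h$. It is isomorphic to the space of algebraic Weyl tensors, and $\W$ is the class of $\Rie$. We write $\mathbb{L}$ for the space of $3$-tensors that are skew in their first two arguments, modulo $3$-forms and tensors of the form $\g\kn\xi$. The same letters denote the corresponding vector bundles, which depend only on the conformal class. Their ranks are
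\begin{equation}\label{eq:dim}
\dim\mathbb{W}=\tfrac1{12}m(m+1)(m+2)(m-3),\qquad l\coloneqq\dim\mathbb{L}=\tfrac13m(m^2-4).
\end{equation}

\section{The Lanczos operator}\label{sec:op}

Define the \emph{Lanczos operator} by
\begin{equation}\label{eq:D}
(\D L)(X,Y)\coloneqq(\nabla_XL)(X,Y,Y)-(\nabla_YL)(X,Y,X).
\end{equation}
Two rules follow directly from the definition. If $h$ is parallel, then
\begin{equation}\label{eq:rule1}
\D(h\kn\xi)=h\kn\operatorname{sym}\nabla\xi.
\end{equation}
If $\omega$ is a $2$-form with $(\nabla_Z\omega)(X,Y)=\sum_i\zeta_i(Z)\omega_i(X,Y)$ whenever $Z\in\operatorname{span}\{X,Y\}$, then
\begin{equation}\label{eq:rule2}
\D(\omega\otimes\xi)=\omega\,d\xi+\sum_i\omega_i[\zeta_i\xi].
\end{equation}
Since $\D$ kills $3$-forms, \eqref{eq:rule1} shows that it descends to an operator from sections of $\mathbb{L}$ to sections of $\mathbb{W}$. Equation~\eqref{eq:classical} is then
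\[
\D L=\W.
\]

Call complexified tangent vectors $X,Y$ a \emph{null pair} if $\g(X,X)=\g(X,Y)=\g(Y,Y)=0$. The following classical fact spares us all calculations with traces.

\begin{lemma}[Null pairs]\label{lem:null}
A curvature tensor is zero in $\mathbb{W}$ if and only if it vanishes on all null pairs.
\end{lemma}
\begin{proof}
Every $\g\kn h$ vanishes on null pairs. So the tensors that do so define a submodule of the irreducible $\O(m,\mathbb{C})$-module $\mathbb{W}\otimes\mathbb{C}$. It is a proper submodule, since there are linearly independent null pairs when $m\ge4$.
\end{proof}

\begin{lemma}[Restriction, rescaling, gauge]\label{lem:basic}
\begin{enumerate}[\upshape (a)]
\item\label{it:res} A Lanczos potential of $\M$ restricts to a Lanczos potential of any nondegenerate totally umbilic submanifold of dimension at least four.
\item\label{it:conf} Let $f>0$ and $\widehat{\g}=f^{-2}\g$. Then $\widehat{\D}(f^{-3}L)=f^{-3}\D L$. So $f^{-3}L$ is a Lanczos potential of $\widehat{\g}$ if and only if $\D L=f\W$.
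\item\label{it:gauge} Let $A$ be a field of skew-adjoint endomorphisms, $F=\g(A\,\cdot,\cdot)$, and $L(X,Y,Z)=(\nabla_ZF)(X,Y)$. Then $\D L=\frac12A\cdot\W$, where the dot is the action of the orthogonal Lie algebra $\mathfrak{so}$ on $\mathbb{W}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:null} it is enough to evaluate on a null pair $X,Y$.

In \eqref{it:res}, the second fundamental form vanishes on the span of $X$ and $Y$. So \eqref{eq:D} has the same value for both connections, and by the Gauss equation so does $\Rie(X,Y)$.

In \eqref{it:conf}, put $\Upsilon=-d\log f$. On the span of $X$ and $Y$ the two connections differ by $(U,V)\mapsto\Upsilon(U)V+\Upsilon(V)U$. Hence
\[
\widehat{\D}L=\D L-3\bigl(\Upsilon(X)L(X,Y,Y)-\Upsilon(Y)L(X,Y,X)\bigr),
\]
which is the first claim. The second follows from $\widehat{\W}=f^{-2}\W$.

In \eqref{it:gauge}, the Ricci identity gives
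\begin{align*}
\D L&=(\nabla^2_{X,Y}F-\nabla^2_{Y,X}F)(X,Y)=-\Rie(X,Y,AY,X)-\Rie(X,Y,Y,AX)\\
&=-\frac12\frac{d}{ds}\Bigr|_{s=0}\Rie(e^{sA}X,e^{sA}Y).\qedhere
\end{align*}
\end{proof}

Part~\eqref{it:conf} is an instance of the conformal covariance of generalized gradients \cite{Fegan}. Part~\eqref{it:gauge} is the calculation behind the integrability condition for conformal Killing $2$-forms \cite{Tachibana}.

\section{Lanczos potentials of generic metrics}\label{sec:generic}

In this section $m\ge5$. The symbol of $\D$ is then not surjective, but Lemma~\ref{lem:basic}\eqref{it:gauge} supplies $\binom m2$ further directions in the range of $\D$. We will see that this makes up the deficit exactly when $m=5$. Curvature terms compensate for a degenerate symbol in a similar way in DeTurck's work on prescribed Ricci curvature \cite{DeTurck} and in the singular solutions of Bampi and Caviglia for the Riemann tensor in dimension four \cite{BC84}.

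\subsection{Regular Weyl tensors}\label{sec:regular}

The symbol of $\D$ at a covector $\xi$ is $\sigma_\xi(\omega\otimes\zeta)=\omega[\xi\zeta]$. If $\xi$ is not null, let $\mathbb{W}_\xi$ be the space $\mathbb{W}$ of the hyperplane $\ker\xi$, and let $r_\xi:\mathbb{W}\to\mathbb{W}_\xi$ be the restriction. This map is onto and amounts to setting $\xi=0$. Its kernel is therefore spanned by the products of brackets that contain $\xi$. Together with \eqref{eq:dim} this gives
\begin{equation}\label{eq:symbol}
\im\sigma_\xi=\ker r_\xi,\qquad\dim\im\sigma_\xi=\tfrac16m(m+1)(2m-5)=l-\tbinom m2.
\end{equation}

We call $T\in\mathbb{W}$ \emph{regular} if for some non-null $\xi$ the map
\[
\mathfrak{so}\to\mathbb{W}_\xi,\quad A\mapsto r_\xi(A\cdot T)
\]
is injective. We call it \emph{strongly regular} if for some non-null $\xi$ the map $(c,A)\mapsto r_\xi(cT+A\cdot T)$ is injective on $\mathbb{R}\oplus\mathfrak{so}$. Both notions are conformally invariant. Each fails on an algebraic subset of $\mathbb{W}$, defined by the vanishing of minors.

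\begin{proposition}[Regularity is generic]\label{prop:regular}
In every signature, regular tensors exist for $m=5$ and strongly regular tensors exist for $m\ge6$.
\end{proposition}
\begin{proof}
Fix a non-null $\xi$. We need to show that some minor is a nonzero polynomial in $T$, so we may work over $\mathbb{C}$. Let $\xi,e_1,\dots,e_d$ be orthonormal, where $d=m-1$, and abbreviate $[e_ie_j]$ to $[ij]$. Take $T=T_0+\sigma_\xi(C)$ with
\[
T_0=\sum_{i<j}w_{ij}[ij]^2,\qquad C=[12]\otimes e_2+[23]\otimes e_3+[14]\otimes e_2+[12]\otimes e_3,
\]
where the numbers $w_{ij}=w_{ji}$ are generic. An element $A\in\mathfrak{so}$ is given by its block $B\in\mathfrak{so}(d)$ and by $v=A\cdot\xi=\sum v_je_j$, and
\begin{equation}\label{eq:reg}
r_\xi(cT+A\cdot T)=cT_0+B\cdot T_0+\sigma_v(C).
\end{equation}
Suppose this is zero, with $c=0$ if $d=4$. The space $\mathbb{W}_\xi$ splits according to the set of indices that occur an odd number of times.

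The terms of \eqref{eq:reg} with four such indices are
\[
\sum_{j\ne1,2,4}v_j[14][j2]+\sum_{j\ne1,2,3}v_j[12][j3].
\]
No $\g\kn h$ has terms of this type, so \eqref{eq:plucker} gives $v_j=0$ for $j\ge3$.

The terms with no such index are $cT_0+v_1[12]^2+v_2[23]^2$. They lie in the space of arrays $(w_{ij})$ modulo arrays $(h_i+h_j)$, which has dimension $d(d-3)/2$. The functionals $w_{12}+w_{34}-w_{13}-w_{24}$ and $w_{23}+w_{14}-w_{13}-w_{24}$ show that $[12]^2$ and $[23]^2$ are independent in this space. If $d\ge5$, a generic $T_0$ is not in their span. Hence $c=0$ and $v=0$.

Finally, the part of $B\cdot T_0$ with odd indices $i,j$ is
\[
\pm2B_{ij}\sum_{k\ne i,j}(w_{ik}-w_{jk})[ik][jk].
\]
The only relation among these $d-2\ge2$ products is that their sum $\g\kn e_ie_j$ is zero. As $w$ is generic, $B=0$.
\end{proof}

Both theorems of this section use the following construction. Let $\mathbb{E}\subseteq\mathbb{W}$ be a subbundle near a point $x$ such that $r_\xi$ is injective on $\mathbb{E}_x$, and put $l'=l-\binom m2$. By \eqref{eq:symbol}, $\mathbb{E}_x\cap\im\sigma_\xi=0$. So near $x$ we can choose a subbundle $\mathbb{L}'\subseteq\mathbb{L}$ of rank $l'$ and a bundle map $\pi:\mathbb{W}\to\mathbb{R}^{l'}$ that vanishes on $\mathbb{E}$, in such a way that $\pi\sigma_\xi$ is invertible on $\mathbb{L}'_x$. In coordinates with $dx^1=\xi$ at $x$, the square system
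\begin{equation}\label{eq:CK}
\pi\D L'=v,\qquad L'\text{ a section of }\mathbb{L}',
\end{equation}
can be solved for $\partial L'/\partial x^1$. It therefore has a formal power series solution at $x$ for every $v$. If all the data are analytic, it has an analytic solution near $x$ by the Cauchy--Kovalevskaya theorem.

\subsection{Dimension five}

\begin{theorem}[Generic existence]\label{thm:five}
Let $\g$ be an analytic metric on a $5$-manifold and suppose that $\W_x$ is regular. Then for every analytic section $T$ of $\mathbb{W}$, the equation $\D L=T$ has an analytic solution near $x$. In particular $\g$ has a Lanczos potential near $x$. If the manifold is connected, the same holds near every point of an open dense subset.
\end{theorem}
\begin{proof}
Near $x$, $\mathbb{E}=\mathfrak{so}\cdot\W$ is an analytic subbundle of rank $10$. Choose $\mathbb{L}'$ and $\pi$ analytic. Since $\dim\mathbb{W}=35$ and $l'=25$, we have $\ker\pi=\mathbb{E}$. Solve \eqref{eq:CK} with $v=\pi T$. Then $T-\D L'=\frac12A\cdot\W$ for an analytic field $A$, and this is in the range of $\D$ by Lemma~\ref{lem:basic}\eqref{it:gauge}. The last claim holds because the points where $\W$ is not regular form an analytic subset that does not contain $x$.
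\end{proof}

\subsection{Dimensions six and higher}

For $m\ge6$ the equation $\D L=T$ is overdetermined. This alone does not settle the matter, as $\W$ is a special right-hand side. We gain the freedom we need by varying the conformal factor, which by Lemma~\ref{lem:basic}\eqref{it:conf} changes the right-hand side and leaves the operator alone.

\begin{theorem}[Generic nonexistence]\label{thm:six}
Let $\dim\M\ge6$. In the space of smooth metrics on $\M$ of a given signature, with the Whitney $C^\infty$ topology, there is an open dense set of metrics that have no Lanczos potential on any nonempty open subset of $\M$.
\end{theorem}
\begin{proof}
Let $k=2ml$ and let $n_k=\binom{m+k}{m}$ be the dimension of the space of $k$-jets of functions at a point. Suppose $\W_x$ is strongly regular. Consider the spaces of jets
\[
\mathbb{I}=\{j^k_x(\D L): L\text{ a section of }\mathbb{L}\},\qquad\mathbb{J}=\{j^k_x(f\W): f\text{ a function}\}.
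\]
Since $\D$ has order one, $\dim\mathbb{I}\le ln_{k+1}$.

Apply the construction of Section~\ref{sec:regular} to $\mathbb{E}=\mathbb{R}\W+\mathfrak{so}\cdot\W$, which has rank $\binom m2+1$. By Lemma~\ref{lem:basic}\eqref{it:gauge}, $\mathbb{I}+\mathbb{J}$ contains the $k$-jets of all sections of $\mathbb{E}$, and these are killed by $\pi$. By \eqref{eq:CK}, $\pi$ maps $\mathbb{I}$ onto the $k$-jets of $\mathbb{R}^{l'}$-valued functions. So $\dim(\mathbb{I}+\mathbb{J})\ge(l+1)n_k$. It follows that the condition $j_x^k(f\W)\in\mathbb{I}$ confines the jet of $f$ to a linear subspace of codimension
\begin{equation}\label{eq:codim}
\dim(\mathbb{I}+\mathbb{J})-\dim\mathbb{I}\ge(l+1)n_k-ln_{k+1}=n_k\Bigl(1-\frac{ml}{k+1}\Bigr)>\frac{n_k}2>m.
\end{equation}

Now consider the space of $(k+2)$-jets of metrics at $0\in\mathbb{R}^m$. Let $\Sigma$ consist of the jets for which $\W_0$ is strongly regular and $j^k_0\W\in\mathbb{I}$. It is semialgebraic by the Tarski--Seidenberg theorem. The map $\g\mapsto\lvert\det\g\rvert^{-1/m}\g$ induces a semialgebraic submersion onto the jets of metrics with $\lvert\det\g\rvert=1$, and its fibers are the sets of jets of $f^{-2}\g$. By Lemma~\ref{lem:basic}\eqref{it:conf} and \eqref{eq:codim}, $\Sigma$ has codimension greater than $m$ in each fiber. Hence $\Sigma$ and its closure $\overline\Sigma$ have codimension greater than $m$.

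Let $Z$ consist of the jets for which $\W_0$ is not strongly regular. It is closed and semialgebraic. It has positive codimension by Proposition~\ref{prop:regular}, since every element of $\mathbb{W}$ is the Weyl tensor of some $2$-jet.

The sets $\overline\Sigma$ and $Z$ are invariant under changes of coordinates, and so are their canonical Whitney stratifications \cite[Chapter~I]{GWPL}. They thus define closed Whitney stratified subsets of the jet bundle over $\M$. By Thom's transversality theorem, the metrics whose jets are transverse to both form an open dense set; see \cite[Part~I, Section~1.3]{GM}. The jet of such a metric never meets $\overline\Sigma$, and meets $Z$ only over a set with empty interior. If the metric had a Lanczos potential on a nonempty open set, then at some point of that set its jet would lie outside $Z$ and hence in $\Sigma$, a contradiction.
\end{proof}

\section{From differential equations to linear algebra}\label{sec:reduction}

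The Weyl tensor of a symmetric space is fixed by the isotropy group and is never regular, so Section~\ref{sec:generic} does not apply. Here we reduce the problem on a symmetric space to a small system with constant coefficients. The first step is to dispose of compact factors.

\begin{lemma}[Duality]\label{lem:dual}
Let two pseudo-Riemannian locally symmetric spaces have complexified tangent spaces that are isometric by a map preserving the curvature tensors. If $\D L=\W$ has a formal power series solution at a point of one, then it has one at a point of the other.
\end{lemma}
\begin{proof}
In normal coordinates, the Taylor series of a locally symmetric metric is a universal expression in the metric and the curvature tensor at the origin. So the two formal equations differ by a complex linear change of variables. The real part of a complex solution is a solution.
\end{proof}

In particular, a compact factor may be replaced by its noncompact dual with the sign of the metric reversed. For the rest of this section let
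\begin{equation}\label{eq:model}
\M=\mathbb{R}^d\times\M_1\times\dots\times\M_r,\qquad\g=\g_0+c_1\g_1+\dots+c_r\g_r,
\end{equation}
where $(\M_i,\g_i)$ is an irreducible Riemannian symmetric space of noncompact type, the $c_i$ are nonzero real numbers, and $\g_0$ is a constant metric of any signature.

Let $G^0$ be the product of the translation group of $\mathbb{R}^d$ and the identity components of the isometry groups of the $\M_i$. Fix a point $o$ with stabilizer $K^0$ and an Iwasawa decomposition $G^0=NAK^0$, where $A=\exp\mathfrak{a}$ includes the translations. Let $M$ be the group of all isometries of $\M_1\times\dots\times\M_r$, acting trivially on $\mathbb{R}^d$, that fix the flat $A\cdot o$ pointwise. It centralizes $A$, normalizes $N$, and preserves $\g$. Put $G=MG^0$ and $K=MK^0$.

Every point of $\M$ is uniquely of the form $n\exp(t)\cdot o$ with $n\in N$ and $t\in\mathfrak{a}$. We regard each $\lambda\in\mathfrak{a}^*$ as the function $\lambda(t)$ on $\M$. The volume element is $P^{-1}dn\,dt$, where $P=e^{2\rho}$ is the Poisson kernel and $\rho$ is half the sum of the positive roots, counted with multiplicity.

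We trivialize all bundles by the action of $NA$. The $NM$-invariant sections of $\mathbb{L}$ are then the functions of $t$ with values in the fixed subspace $\mathbb{L}^M$, and likewise for $\mathbb{W}$. Fix $s\ge0$. For such sections
\[
\D\bigl(P^{-s}L(t)\bigr)=P^{-s}D(\partial_t)L(t),
\]
where $D(\lambda):\mathbb{L}^M\to\mathbb{W}^M$ is a matrix whose entries are affine functions of $\lambda\in\mathfrak{a}^*$. We will take $s=0$ everywhere except in Proposition~\ref{prop:lorentz}.

Put $p_\lambda=P^{1+s}e^{-\lambda}$. Let $\mathbb{F}$ be a homogeneous vector bundle and $\mathcal{E}$ a $G$-invariant differential operator from functions to sections of $\mathbb{F}$. Then $\mathcal{E}p_\lambda=p_\lambda\widehat{\mathcal{E}}(\lambda)$ for a polynomial $\widehat{\mathcal{E}}$ with values in $\mathbb{F}^M$. We need three classical facts.
\begin{enumerate}[\upshape (i)]
\item\label{it:HC} The map $\mathcal{E}\mapsto\widehat{\mathcal{E}}$ embeds the ring $\mathscr{I}$ of invariant scalar operators in $\mathbb{R}[\lambda]$, and $\mathbb{R}[\lambda]$ is a free $\mathscr{I}$-module. These are theorems of Harish-Chandra and Chevalley \cite[Chapters~II and~III]{HelGGA}.
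\item\label{it:KR} The invariant operators from functions to sections of $\mathbb{F}$ form a free right $\mathscr{I}$-module of rank $\dim\mathbb{F}^M$. This follows, by taking principal symbols, from the theorem of Kostant and Rallis \cite{KR}: the polynomials on the tangent space at $o$ are the tensor product of the invariant and the harmonic polynomials, and the latter restrict isomorphically onto the $K$-finite functions on a regular orbit $K/M$.
\item\label{it:Poisson} If $b$ is a continuous function on $M\backslash K$ and $\int_KP(kx)^{1+s}b(k)\,dk=0$ for all $x\in\M$, then $b=0$. This is the injectivity of the Poisson transform at the dominant parameter $(1+2s)\rho$ \cite[Chapters~II and~III]{HelGASS}.
\end{enumerate}
These facts are usually stated for $K^0$ and without a flat factor. Passing from $K^0$ to $K$ changes neither the orbits nor the invariants, and the flat factor only adds polynomial variables. For other work on invariant systems on symmetric spaces, see \cite{PO}.

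\begin{theorem}[Horospherical reduction]\label{thm:reduction}
Let $\M$ be as in \eqref{eq:model} and $s\ge0$. If $\D L=P^{-s}\W$ has a formal power series solution at some point, then $D(\partial_t)L=\W$ has a polynomial solution $L:\mathfrak{a}\to\mathbb{L}^M$.
\end{theorem}
\begin{proof}
Suppose there is no polynomial solution. The polynomials in $t$ form an injective module over $\mathbb{R}[\partial_t]$ \cite{Northcott}, so $\W$ must violate a compatibility condition of $D(\partial_t)$. In terms of $K$-invariant positive definite inner products on the fibers, there is a polynomial $\Phi(\lambda)$ with values in $\mathbb{W}^M$ such that
\begin{equation}\label{eq:syz}
D(\lambda)^\tp\Phi(\lambda)=0,\qquad\langle\Phi(0),\W\rangle\ne0.
\end{equation}
We will promote $\Phi$ to a compatibility condition for $\D$ itself.

The measure $dn\,dt$ is right invariant on $NA$, so the formal adjoint of a left-invariant vector field $v$ is $f\mapsto-Pv(f/P)$. Hence if an invariant operator acts on constant multiples of $P^{-s}e^\lambda$ by a matrix, then its adjoint acts on constant multiples of $p_\lambda$ by the transposed matrix.

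We claim that for any $\mathbb{F}$ the vectors $\widehat{\mathcal{E}}(0)$ span $\mathbb{F}^M$. Let $\Psi\in\mathbb{F}^M$ be orthogonal to all of them. For each distribution $u$ supported at $o$, the formula
\[
(\mathcal{E}f)(o)=\int_Ku(f\circ k)\,k\Psi\,dk
\]
is $K$-equivariant and so defines an invariant operator. Thus every such $u$ kills the analytic function $x\mapsto\int_KP(kx)^{1+s}\langle k\Psi,\Psi\rangle\,dk$, which is therefore zero. By \eqref{it:Poisson}, $\Psi=0$, and the claim follows.

Use \eqref{it:KR} to choose $\mathscr{I}$-bases $(\mathcal{E}_i)$ for $\mathbb{F}=\mathbb{W}$ and $(\mathcal{F}_j)$ for $\mathbb{F}=\mathbb{L}$. The matrices $E(\lambda)$ and $F(\lambda)$ with columns $\widehat{\mathcal{E}}_i$ and $\widehat{\mathcal{F}}_j$ are square, and by the claim they are invertible at $\lambda=0$. Write $\D^*\mathcal{E}_i=\sum_j\mathcal{F}_jC_{ji}$ with $C_{ji}\in\mathscr{I}$. Then
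\[
D(\lambda)^\tp E(\lambda)=F(\lambda)C(\lambda).
\]
By \eqref{eq:syz}, the polynomial vector $q=\operatorname{adj}(E)\Phi$ satisfies
\begin{equation}\label{eq:q}
Cq=0,\qquad\langle E(0)q(0),\W\rangle\ne0.
\end{equation}
Expand $q$ in a basis of $\mathbb{R}[\lambda]$ over $\mathscr{I}$, which exists by \eqref{it:HC}. Every coefficient vector satisfies the first condition in \eqref{eq:q}, and at least one satisfies the second. So we may assume that the entries of $q$ are in $\mathscr{I}$.

The operator $\mathcal{E}=\sum_i\mathcal{E}_iq_i$ now satisfies $\D^*\mathcal{E}=0$. Hence $\mathcal{E}^*\D=0$, whereas
\[
\mathcal{E}^*(P^{-s}\W)=\langle E(0)q(0),\W\rangle P^{-s}
\]
vanishes nowhere. So there is no formal solution at any point.
\end{proof}

\begin{corollary}[Finite test]\label{cor:test}
Suppose the only solution $(L,\kappa)\in\mathbb{L}^M\times\mathbb{R}$ of $D(0)L=\kappa\W$ is zero. Then $\D L=P^{-s}\W$ has no formal solution at any point.
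\end{corollary}
\begin{proof}
The leading coefficients of a nonconstant polynomial solution would lie in $\ker D(0)=0$. A constant solution would give $\kappa=1$.
\end{proof}

\section{Lanczos potentials of symmetric spaces}\label{sec:sym}

We now apply the test to three small spaces, and then treat products. Throughout, we lift equations in $\mathbb{W}^M$ to equations between curvature tensors by adding a term $\g\kn h$. Since $h\mapsto\g\kn h$ is injective, $h$ is automatically $M$-invariant.

\subsection{Rank two}

Let $\mathfrak{k}\oplus\mathfrak{p}$ be the Cartan decomposition. For $X\in\mathfrak{p}$ let $X_{\mathfrak{k}}\in\mathfrak{k}$ be such that $X+X_{\mathfrak{k}}$ lies in the Lie algebra of $NA$. For left-invariant vector fields $X,Y\in\mathfrak{p}$ we have
\begin{equation}\label{eq:conn}
\nabla_XY=\ad(X_{\mathfrak{k}})Y,
\end{equation}
and in the two matrix models below $\Rie(X,Y)$ is a negative multiple of $\lVert XY-YX\rVert^2$. We regard the entries of $X$ as left-invariant $1$-forms.

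\begin{proposition}[Type $A_2$]\label{prop:A2}
On $\SL(3,\mathbb{R})/\SO(3)$ the equation $\D L=\W$ has no formal solution.
\end{proposition}
\begin{proof}
Here
\[
X=\begin{bmatrix}t_1&a&c\\a&t_2&b\\c&b&t_3\end{bmatrix},\qquad
X_{\mathfrak{k}}=\begin{bmatrix}0&a&c\\-a&0&b\\-c&-b&0\end{bmatrix},\qquad t_1+t_2+t_3=0,
\]
and the elements of $M$ change the signs of an even number of $a,b,c$. Put $\alpha=t_1-t_2$, $\beta=t_2-t_3$, and $\gamma=\alpha+\beta$. Give $\mathfrak{a}^*$ the inner product in which these roots have squared length $2$. We normalize the metric as
\[
\g=\tfrac12\tr(X^2)=\g_{\mathfrak{a}}+a^2+b^2+c^2,\qquad\g_{\mathfrak{a}}=\tfrac13(\alpha^2+\alpha\beta+\beta^2).
\]
By \eqref{eq:conn}, for $\xi\in\mathfrak{a}^*$,
\begin{gather*}
\nabla\xi=-2\bigl(\langle\xi,\alpha\rangle a^2+\langle\xi,\beta\rangle b^2+\langle\xi,\gamma\rangle c^2\bigr),\qquad
\nabla a=a\otimes\alpha-b\otimes c-c\otimes b,\\
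\nabla b=b\otimes\beta+a\otimes c+c\otimes a,\qquad
\nabla c=c\otimes\gamma-a\otimes b+b\otimes a.
\end{gather*}
Write $A_\xi=[bc][a\xi]$, $B_\xi=[ca][b\xi]$, and $C_\xi=[ab][c\xi]$, so that $A_\xi+B_\xi+C_\xi=0$. Then \eqref{eq:rule2} gives
\begin{align*}
\D([a\xi]\otimes a)&=a^2\kn\alpha\xi+2\langle\xi,\beta\rangle[ab]^2+2\langle\xi,\gamma\rangle[ac]^2+C_\xi-B_\xi,\\
\D([b\eta]\otimes b)&=b^2\kn\beta\eta+2\langle\eta,\alpha\rangle[ab]^2+2\langle\eta,\gamma\rangle[bc]^2+C_\eta-A_\eta,\\
\D([c\zeta]\otimes c)&=c^2\kn\gamma\zeta+2\langle\zeta,\alpha\rangle[ac]^2+2\langle\zeta,\beta\rangle[bc]^2-3C_\zeta,\\
\D([bc]\otimes a)&=[ab]^2-[ac]^2+A_\alpha+B_\gamma+C_\beta,\\
\D([ca]\otimes b)&=[ab]^2-[bc]^2+A_\gamma+B_\beta+C_\alpha.
\end{align*}
The Riemann tensor is a nonzero multiple of
\[
R=([a\alpha]+[bc])^2+([b\beta]+[ca])^2+([c\gamma]-[ab])^2.
\]
We can remove terms $[\alpha\beta]\otimes\xi$ by subtracting some $\g\kn\xi'$, and the term $[ab]\otimes c$ by subtracting a $3$-form. So every element of $\mathbb{L}^M$ has the form
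\[
L=[a\xi]\otimes a+[b\eta]\otimes b+[c\zeta]\otimes c+p[bc]\otimes a+q[ca]\otimes b
\]
with $\xi,\eta,\zeta\in\mathfrak{a}^*$ and $p,q\in\mathbb{R}$. Suppose $\D L=\kappa R+\g\kn h$, where $h=h_0+h_aa^2+h_bb^2+h_cc^2$ and $h_0$ is a quadratic form on $\mathfrak{a}$.

The coefficient of $[\alpha\beta]^2$ shows that $h_0$ is traceless. The terms quadratic in $a$ and quadratic in $\mathfrak{a}^*$ give
\begin{equation}\label{eq:A2}
\alpha(\xi-\kappa\alpha)=h_0+h_a\g_{\mathfrak{a}},
\end{equation}
and likewise for $b$ and $c$. Identify $\mathfrak{a}^*$ with $\mathbb{C}$ by $\gamma=1$, $\alpha=w\coloneqq e^{i\pi/3}$, and $\beta=\bar w$, so that $\langle\xi,\eta\rangle=2\operatorname{Re}(\xi\bar\eta)$. Complex multiplication kills $\g_{\mathfrak{a}}$ and identifies the traceless quadratic forms with $\mathbb{C}$. Let $z$ correspond to $h_0$. Since $\tr\g_{\mathfrak{a}}=1$, the traceless parts and the traces of \eqref{eq:A2} and its two analogues give
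\begin{gather*}
\xi=\kappa w+z\bar w,\qquad\eta=\kappa\bar w+zw,\qquad\zeta=\kappa+z,\\
h_a=2\operatorname{Re}(z\bar w^2),\qquad h_b=2\operatorname{Re}(zw^2),\qquad h_c=2\operatorname{Re}z.
\end{gather*}
In particular $h_a+h_b+h_c=0$. The coefficients of $[ac]^2$, $[bc]^2$, and $[ab]^2$ now read
\[
p=3(\kappa-h_b),\qquad q=3(\kappa-h_a),\qquad p+q=5(\kappa-h_c).
\]
Therefore
\begin{equation}\label{eq:A2b}
\kappa=-8h_c,\qquad p+q=6\kappa+3h_c,\qquad p-q=6\sqrt3\operatorname{Im}z.
\end{equation}
To the remaining terms apply the linear map $A_\xi\mapsto\xi$, $B_\xi\mapsto\xi$, $C_\xi\mapsto-2\xi$. The result is
\[
3z+p(2w-\bar w)+q(2\bar w-w)=3\kappa.
\]
By \eqref{eq:A2b} its real part is $3h_c=0$ and its imaginary part is $30\operatorname{Im}z=0$. So $z=0$, whence $\kappa=0$ and $L=0$. Corollary~\ref{cor:test} applies.
\end{proof}

The next space is the noncompact dual of $\Gr(2,\mathbb{R}^5)$.

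\begin{proposition}[Type $B_2$]\label{prop:B2}
On $\Sp(4,\mathbb{R})/\Un(2)$ the equation $\D L=\W$ has no formal solution.
\end{proposition}
\begin{proof}
Here
\[
X=\begin{bmatrix}u&a&x&b\\a&v&b&y\\x&b&-u&-a\\b&y&-a&-v\end{bmatrix},\qquad
X_{\mathfrak{k}}=\begin{bmatrix}0&a&x&b\\-a&0&b&y\\-x&-b&0&a\\-b&-y&-a&0\end{bmatrix},
\]
and $\g=u^2+v^2+x^2+y^2+2a^2+2b^2$. The space $\mathfrak{a}^*$ is spanned by $u,v$. The group $M$ is generated by the sign change of $(a,b)$ and that of $(b,x,y)$. For $\xi=\xi^1u+\xi^2v$ or $\xi=\xi^1x+\xi^2y$ write $\xi^\pm=\xi^1\pm\xi^2$; superscripts on Greek letters are indices in this proof. By \eqref{eq:conn}, for $\xi\in\mathfrak{a}^*$,
\begin{align*}
\nabla\xi&=-2(\xi^-a^2+\xi^+b^2+\xi^1x^2+\xi^2y^2),\\
\nabla a&=a\otimes(u-v)-(x+y)\otimes b-b\otimes(x+y),&\nabla x&=2(x\otimes u-a\otimes b+b\otimes a),\\
\nabla b&=b\otimes(u+v)+a\otimes(x-y)+(x+y)\otimes a,&\nabla y&=2(y\otimes v+a\otimes b+b\otimes a).
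\end{align*}
As before, every element of $\mathbb{L}^M$ has the form
\[
L=\sum_{e\in\{a,b,x,y\}}[e\xi_e]\otimes e+[x\mu]\otimes y+[y\nu]\otimes x+[a\varphi]\otimes b+[b\psi]\otimes a,
\]
with $\xi_e,\mu,\nu\in\mathfrak{a}^*$ and $\varphi,\psi\in\operatorname{span}\{x,y\}$.

We will not need the terms that have degree one in both $a$ and $b$, and we write $\approx$ for equality up to such terms. Let $\alpha_e=u-v,\,u+v,\,2u,\,2v$ for $e=a,b,x,y$ respectively. Then \eqref{eq:rule2} gives
\begin{align*}
\D([e\xi]\otimes e)&\approx e^2\kn(\alpha_e\xi-\nabla\xi),\\
\D([x\mu]\otimes y)&\approx2[x\mu][yv]+2\mu^2[xy][uv]+2(\mu^-a^2+\mu^+b^2)\kn xy,\\
\D([y\nu]\otimes x)&\approx2[y\nu][xu]+2\nu^1[xy][uv]+2(\nu^-a^2+\nu^+b^2)\kn xy,\\
\D([a\varphi]\otimes b)&\approx-2a^2\kn y\varphi+b^2\kn(x+y)\varphi-2\varphi^-[ab]^2,\\
\D([b\psi]\otimes a)&\approx-a^2\kn(x+y)\psi+2\psi^+[ab]^2.
\end{align*}
The Riemann tensor is a nonzero multiple of
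\begin{multline*}
R=([a,u-v]+[b,x-y])^2+([b,u+v]-[a,x+y])^2\\+2([xu]-[ab])^2+2([yv]-[ab])^2.
\end{multline*}
Suppose $\D L=\kappa R+\g\kn h$. The coefficient of $[uv]^2$ shows that
\[
h=p(u^2-v^2)+2quv+h_xx^2+h_yy^2+2h_{xy}xy+h_aa^2+h_bb^2
\]
for some real coefficients. The terms $x^2\kn(\cdot)$ and $y^2\kn(\cdot)$ that are quadratic in $u,v$ give
\[
h_x=-h_y=p,\qquad\xi_x=(\kappa+p)u+qv,\qquad\xi_y=qu+(\kappa-p)v.
\]
The coefficient of $[xy]^2$ is then $4q=0$. The terms $a^2\kn(\cdot)$ and $b^2\kn(\cdot)$ that are quadratic in $u,v$ give
\[
h_a=h_b=0,\qquad\xi_a=\kappa(u-v)+2p(u+v),\qquad\xi_b=\kappa(u+v)+2p(u-v).
\]
The four independent products $[xu][yu]$, $[xv][yv]$, $[xy][uv]$, $[xu][yv]$ give
\[
\nu^1=h_{xy},\qquad\mu^2=h_{xy},\qquad\mu^2+\nu^1=0,\qquad\mu^1+\nu^2=0.
\]
So $h_{xy}=0$, $\mu=cu$, and $\nu=-cv$ for some $c\in\mathbb{R}$. The terms $b^2\kn(\cdot)$ that are quadratic in $x,y$ now read
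\[
4\kappa(x^2+y^2)+4p(x^2-y^2)+(x+y)\varphi=\kappa(x-y)^2.
\]
Setting $x=-y=1$ gives $8\kappa=4\kappa$. Hence $\kappa=0$ and $\varphi=-4p(x-y)$. The corresponding terms $a^2\kn(\cdot)$ become
\[
4px^2+(4c+8p)xy=(x+y)\psi,
\]
so $c=-p$ and $\psi=4px$. Lastly, the coefficient of $[ab]^2$ is
\[
0=2\xi_a^++2\xi_b^--2\varphi^-+2\psi^+=40p.
\]
Thus $L=0$, and Corollary~\ref{cor:test} applies.
\end{proof}

\subsection{Rank one}

Normalize the real, complex, and quaternionic hyperbolic spaces to have maximal sectional curvature $-1$; in the last two cases we assume that the dimension over $\mathbb{C}$ or $\mathbb{H}$ is at least two. They carry zero, one, and three local almost complex structures $J_a$ respectively, with $J_1J_2=J_3$ in the last case. As the coordinate $t$ on $\mathfrak{a}$ we take the $N$-invariant Busemann function. Put $\tau=dt$, $\eta_a=\tau\circ J_a$, and $\omega_a=\g(J_a\,\cdot,\cdot)$. The standard formulas for the curvature and for the Hessian of a Busemann function are
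\begin{equation}\label{eq:rank1}
\Rie=-\tfrac12\g\kn\g-3\sum_a\omega_a^2,\qquad\nabla\tau=\g-\tau^2+\sum_a\eta_a^2.
\end{equation}
When applying \eqref{eq:rule2} we use the identity $[\xi,\omega(Z,\cdot)]=\xi(Z)\,\omega(X,Y)$, valid for $Z\in\operatorname{span}\{X,Y\}$.

\begin{proposition}[Quaternionic plane]\label{prop:HH}
On $\mathrm{H}^2_{\mathbb{H}}$ the equation $\D L=\W$ has no formal solution.
\end{proposition}
\begin{proof}
The group $M\cong\SO(4)$ splits the tangent space as $\mathbb{R}\oplus\Lambda^2_+\mathbb{R}^4\oplus\mathbb{R}^4$. Modulo $3$-forms there are three invariant $3$-tensors that are skew in the first two arguments. Their degrees in the three summands are $(1,2,0)$, $(1,0,2)$, and $(0,1,2)$. One combination is $\g\kn\tau$, so $\mathbb{L}^M$ is spanned by
\[
L_1=\sum_a\omega_a\otimes\eta_a,\qquad L_2=\sum_a[\tau\eta_a]\otimes\eta_a.
\]
These do not depend on the choice of $J_1,J_2,J_3$, which we may therefore take to be parallel at the point in question. There \eqref{eq:rank1} gives
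\[
\nabla\eta_1=-\omega_1-\tau\otimes\eta_1-\eta_1\otimes\tau-\eta_2\otimes\eta_3+\eta_3\otimes\eta_2
\]
and its cyclic permutations. Define $\mathbb{R}^3$-valued $2$-forms $\omega=(\omega_a)$, $U=([\tau\eta_a])$, and $V=([\eta_2\eta_3],[\eta_3\eta_1],[\eta_1\eta_2])$. Then $U\cdot V=0$ by \eqref{eq:plucker}, and \eqref{eq:rule2} gives, in $\mathbb{W}$,
\[
\D L_1=-2\,\omega\cdot\omega-2\,\omega\cdot V,\qquad\D L_2=-3\,\omega\cdot U-2\,U\cdot U+2\,V\cdot V.
\]
Suppose $p\,\D L_1+q\,\D L_2=\kappa\,\omega\cdot\omega$. Evaluate on the null pair $X_1+iX_2$, $Y_1+iY_2$, where $X_1,Y_1$ are orthonormal in the quaternionic line through the gradient of $t$, and $X_2,Y_2$ are orthonormal in its orthogonal complement. On this pair $\omega=V-U-v$, where $v=\omega(X_2,Y_2)$ can be any unit vector. For a unit vector $e$, the three choices
\[
(U,V,v)=(0,e,e),\quad(0,e,-e),\quad(-e,0,-e)
\]
give in turn $q=0$, $-12p=4\kappa$, and $-8p=4\kappa$. So $p=q=\kappa=0$, and Corollary~\ref{cor:test} applies.
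\end{proof}

\subsection{Products}\label{sec:prod}

Now let every $\M_i$ in \eqref{eq:model} be a real or complex hyperbolic space. We attach the index $i$ to $t,\tau,\eta,\omega$, and set $\eta_i=0$ and $\omega_i=0$ for a real factor. For a complex factor \eqref{eq:rank1} gives
\[
\nabla\eta_i=-\omega_i-\tau_i\otimes\eta_i-\eta_i\otimes\tau_i.
\]
Let $\mathbb{V}_i$ be the common kernel of $\tau_i$ and $\eta_i$ in the tangent space of $\M_i$. The group $M$ is a product. A real factor contributes $\O(\mathbb{V}_i)$. A complex factor contributes $\Un(\mathbb{V}_i)$ extended by a conjugation, which changes the signs of $\eta_i$ and $\omega_i$. By classical invariant theory, $\mathbb{L}^M$ is spanned by the four kinds of tensors on the left below, where $\xi,\xi',\xi''\in\mathfrak{a}^*$. Their images come from \eqref{eq:rule1} and \eqref{eq:rule2}:
\begin{equation}\label{eq:prod}
\begin{aligned}
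\D(\g_i\kn\xi)&=\g_i\kn\nabla\xi,\\
\D([\xi\xi']\otimes\xi'')&=\nabla\xi\kn\xi'\xi''-\nabla\xi'\kn\xi\xi'',\\
\D(\omega_i\otimes\eta_i)&=-2\omega_i^2,\\
\D([\xi\eta_i]\otimes\eta_i)&=\eta_i^2\kn(\nabla\xi-\tau_i\xi)-3\omega_i[\xi\eta_i].
\end{aligned}
\end{equation}
Similarly, the $M$-invariant curvature tensors are spanned by
\begin{equation}\label{eq:gens}
\g_i\kn\g_j,\qquad\g_i\kn\xi\xi',\qquad\g_i\kn\eta_j^2,\qquad\omega_i^2,\qquad\omega_i[\xi\eta_i],
\end{equation}
together with the curvature tensors in $\mathfrak{a}^*$ and the $\eta_i$ that are even in each $\eta_i$.

To find the linear relations among these, pass to $\g_i-\tau_i^2-\eta_i^2$ and $\omega_i+[\tau_i\eta_i]$, which are the metric and the K\"ahler form of $\mathbb{V}_i$, and compare multidegrees. A relation can only occur in degree four in a single $\mathbb{V}_i$. There is exactly one if $\mathbb{V}_i$ is a real or complex line, and none otherwise. So for each factor $\mathrm{H}^2_{\mathbb{R}}$ or $\mathrm{H}^2_{\mathbb{C}}$ the expression
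\begin{equation}\label{eq:relation}
Z_i\coloneqq\g_i\kn\g_i-2\g_i\kn(\tau_i^2+\eta_i^2)-2\omega_i^2-4\omega_i[\tau_i\eta_i]
\end{equation}
represents zero, and there are no other relations.

\begin{proposition}[Products of hyperbolic spaces]\label{prop:prod}
Let $d=0$ and $r\ge2$, and let every $\M_i$ be a real or complex hyperbolic space, at least one of which is not a surface. If $\D L=\W$ has a formal solution, then $r=2$, and either one factor is a surface or $c_1+c_2=0$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:reduction}, \eqref{eq:rank1}, and the third line of \eqref{eq:prod}, there is a polynomial $L:\mathfrak{a}\to\mathbb{L}^M$ with $\D L=\sum_ic_i\g_i\kn\g_i$ in $\mathbb{W}$. Expand $\D L$ by \eqref{eq:prod} and treat the tensors \eqref{eq:gens} as independent symbols. We get an identity
\begin{equation}\label{eq:formal}
\D L=\sum_ic_i\g_i\kn\g_i+\g\kn h+\sum_i\phi_iZ_i
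\end{equation}
with polynomial coefficients, where $\phi_i=0$ unless $\M_i$ is $\mathrm{H}^2_{\mathbb{R}}$ or $\mathrm{H}^2_{\mathbb{C}}$. Write $\partial_i=\partial/\partial t_i$. Note that $\partial_i+c$ is invertible on polynomials for every $c\ne0$.

Suppose $\M_i=\mathrm{H}^2_{\mathbb{C}}$. Let $p$ and $q$ be the coefficients of $\omega_i\otimes\eta_i$ and $[\tau_i\eta_i]\otimes\eta_i$ in $L$. The coefficients of $[\tau_i\eta_i]^2$, $\omega_i^2$, and $\omega_i[\tau_i\eta_i]$ in \eqref{eq:formal} are
\[
(\partial_i-2)q=0,\qquad p=\phi_i,\qquad\partial_ip-3q=-4\phi_i.
\]
So $q=0$ and $(\partial_i+4)\phi_i=0$. Thus $\phi_i=0$ unless $\M_i$ is a surface.

Now take any $e\in\mathbb{R}^r$ with $\sum_ic_ie_i=0$, and replace each symbol $\g_i$ by $e_i\gamma$, where $\gamma$ is a new symbol. This kills $\g\kn h$. Let $a_{ik}$ be the coefficient of $\g_i\kn\tau_k$ in $L$, and put $a_k=\sum_ie_ia_{ik}$. For $j\ne k$ let $b_{jk}$ be the coefficient of $[\tau_j\tau_k]\otimes\tau_k$. The coefficients of $[\tau_j\tau_k]^2$, $\gamma\kn\tau_k^2$, and $\gamma\kn\gamma$ in \eqref{eq:formal} involve no other terms of $L$, and are
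\begin{align*}
(\partial_j-1)b_{jk}+(\partial_k-1)b_{kj}&=0,\\
(\partial_k-1)a_k+\sum_{j\ne k}e_jb_{jk}&=-2\phi_ke_k,\\
\sum_ke_ka_k&=\sum_k(c_k+\phi_k)e_k^2.
\end{align*}
Let $I_k=(\partial_k-1)^{-1}$. The first equation says that $I_kb_{jk}+I_jb_{kj}=0$. Solve the second for $a_k$ and substitute into the third; the $b_{jk}$ cancel in pairs. Evaluating at $t=0$, we obtain
\[
\sum_k(c_k+\psi_k)e_k^2=0\quad\text{whenever}\quad\sum_kc_ke_k=0,
\]
where $\psi_k=(\phi_k+2I_k\phi_k)(0)$ is independent of $e$ and is zero unless $\M_k$ is a surface.

This diagonal quadratic form is nonzero, since some factor is not a surface. It is divisible by $\sum_kc_ke_k$, so it involves every variable and has rank at most two. Hence $r=2$. If neither factor is a surface, then $e=(c_2,-c_1)$ gives $c_1c_2(c_1+c_2)=0$.
\end{proof}

The same formulas give a Lorentzian example in dimension five.

\begin{proposition}[A Lorentzian example]\label{prop:lorentz}
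Let $\g_1$ be the metric of $\mathrm{H}^2_{\mathbb{C}}$ and $t$ a Busemann function. The metric $e^{-2t}(\g_1-dz^2)$ on $\mathrm{H}^2_{\mathbb{C}}\times\mathbb{R}$ has no Lanczos potential on any nonempty open set.
\end{proposition}
\begin{proof}
Put $\zeta=dz$ and $\g=\g_1-\zeta^2$. By Lemma~\ref{lem:basic}\eqref{it:conf} we must show that $\D L=e^t\W$ has no solution. As $\tr\nabla\tau=4$, we have $P=e^{-4t}$, so this is the case $s=1/4$ of Section~\ref{sec:reduction}.

Passing to $\mathbb{L}$ and $\mathbb{W}$ amounts to replacing $\g_1$ by $\zeta^2$. So $\W=-3\omega^2$. After we eliminate $[\tau\zeta]^2$ by \eqref{eq:relation}, a basis of $\mathbb{W}^M$ is
\[
\omega^2,\quad\omega[\tau\eta],\quad\omega[\zeta\eta],\quad[\tau\eta]^2,\quad[\tau\eta][\zeta\eta],\quad[\zeta\eta]^2.
\]
By \eqref{eq:prod}, $D(0)=e^{-t}\D e^t$ acts on a spanning set of $\mathbb{L}^M$ by
\begin{gather*}
\omega\otimes\eta\mapsto-2\omega^2+\omega[\tau\eta],\qquad
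[\tau\eta]\otimes\eta\mapsto[\zeta\eta]^2-3\omega[\tau\eta]-[\tau\eta]^2,\\
[\zeta\eta]\otimes\eta\mapsto-3\omega[\zeta\eta],\qquad
[\tau\zeta]\otimes\tau\mapsto[\tau\eta][\zeta\eta],\qquad
[\tau\zeta]\otimes\zeta\mapsto[\zeta\eta]^2.
\end{gather*}
These five images and $\omega^2$ are linearly independent, so Corollary~\ref{cor:test} applies.
\end{proof}

\subsection{The classification}

For a real space form let $\kappa$ be its sectional curvature. For a complex space form of complex dimension at least two let $\kappa$ be one quarter of its holomorphic sectional curvature.

\begin{theorem}[Symmetric spaces with Lanczos potentials]\label{thm:sym}
Let $\M$ be a Riemannian locally symmetric space of dimension at least four, locally isometric to $\mathbb{R}^d\times\M_1\times\dots\times\M_r$ with $d,r\ge0$ and each $\M_i$ irreducible and not flat. Then $\M$ has a Lanczos potential on some nonempty open set if and only if every $\M_i$ is a real or complex space form and one of the following holds:
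\begin{enumerate}[\upshape (a)]
\item\label{it:a} every $\M_i$ is a surface;
\item\label{it:b} $r=1$;
\item\label{it:c} $r=2$, and either one of the factors is a surface or $\kappa_1+\kappa_2=0$.
\end{enumerate}
In these cases there is a Lanczos potential near every point.
\end{theorem}
\begin{proof}
Suppose the conditions hold. Let $\g_0,\g_1,\dots,\g_r$ be the metrics of the factors, and let $\omega_i$ be the K\"ahler form of $\M_i$ if it is complex of dimension at least two, and zero otherwise. Then
\[
\Rie=\sum_i\kappa_i\bigl(\tfrac12\g_i\kn\g_i+3\omega_i^2\bigr).
\]
A parallel $2$-form is locally $\omega=d\theta$, and $\omega^2=\D(\omega\otimes\theta)$ by \eqref{eq:rule2}. This accounts for the terms $\omega_i^2$. It also accounts for $\frac12\g_i\kn\g_i$ when $\M_i$ is a surface, as this is the square of the area form. Case~\eqref{it:a} follows.

Next let $\xi=\sum_jx_j\,dx_j$ on $\mathbb{R}^d$. For any parallel $h$, \eqref{eq:rule1} gives
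\[
(\g_1+\dots+\g_r)\kn h=-\g_0\kn h=-\D(h\kn\xi)\quad\text{in }\mathbb{W}.
\]
Taking $h=\g_1$ settles case~\eqref{it:b}. Case~\eqref{it:c} follows from
\[
\kappa_1\g_1\kn\g_1+\kappa_2\g_2\kn\g_2=\kappa_1(\g_1+\g_2)\kn(\g_1-\g_2)+(\kappa_1+\kappa_2)\g_2\kn\g_2,
\]
where $\M_2$ is taken to be the surface if there is one.

Conversely, suppose there is a potential on some nonempty open set. By Lemma~\ref{lem:dual} we may replace $\M$ by a space of the form \eqref{eq:model} on which $\D L=\W$ has a formal solution. By Theorem~\ref{thm:reduction} this space has a global Lanczos potential. By Lemma~\ref{lem:basic}\eqref{it:res} so does every nondegenerate totally geodesic submanifold of dimension at least four.

Suppose some $\M_i$ has rank at least two. Choose two nonorthogonal simple restricted roots and a root vector for each. Suitably normalized, these vectors and their images under the Cartan involution satisfy the Serre relations. They generate a split subalgebra of type $A_2$, $B_2$, or $G_2$ that is stable under the Cartan involution. In the last case the long roots give such a subalgebra of type $A_2$. So $\M_i$ contains a totally geodesic submanifold homothetic to $\SL(3,\mathbb{R})/\SO(3)$ or $\Sp(4,\mathbb{R})/\Un(2)$, contrary to Propositions~\ref{prop:A2} and~\ref{prop:B2}.

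Hence every $\M_i$ has rank one. The quaternionic hyperbolic spaces and the octonionic hyperbolic plane contain a totally geodesic $\mathrm{H}^2_{\mathbb{H}}$, and are excluded by Proposition~\ref{prop:HH}. So every $\M_i$ is a real or complex hyperbolic space, with $\kappa_i=-1/c_i$. If neither \eqref{it:a} nor \eqref{it:b} holds, then Proposition~\ref{prop:prod} applied to $\M_1\times\dots\times\M_r$ gives \eqref{it:c}.
\end{proof}

\section{Geometric consequences}\label{sec:insight}

We can now answer the question raised in \cite{LLY}.

\begin{corollary}[Lanczos potential of the Grassmannian]\label{cor:grass}
Let $k(n-k)\ge4$.
\begin{enumerate}[\upshape (a)]
\item If $k=1$ or $k=n-1$, then $\W=0$ and $L=0$ is a Lanczos potential of $\Gr(k,\mathbb{R}^n)$.
\item $\Gr(2,\mathbb{R}^4)$ has a Lanczos potential near every point, but no global one.
\item In all other cases $\Gr(k,\mathbb{R}^n)$ has no Lanczos potential on any nonempty open set.
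\end{enumerate}
\end{corollary}
\begin{proof}
In the first case the curvature is constant. In the third the Grassmannian is locally irreducible of rank $\min\{k,n-k\}\ge2$, and Theorem~\ref{thm:sym} applies. The theorem also gives local potentials on $\Gr(2,\mathbb{R}^4)$, which is locally $\mathrm{S}^2\times\mathrm{S}^2$. Its Weyl tensor is parallel and nonzero, so a global potential would give the contradiction
\[
\int\lVert\W\rVert^2=\int\langle\D L,\W\rangle=\int\langle L,\D^*\W\rangle=0.\qedhere
\]
\end{proof}

Since potentials restrict to umbilic submanifolds, our five-dimensional examples propagate to all higher dimensions. This settles the two cases left open in \cite{EH02} with explicit metrics.

\begin{corollary}[Examples in all dimensions and signatures]\label{cor:all}
For every $m\ge5$ and every signature there is an analytic metric in dimension $m$ with no Lanczos potential on any nonempty open set. For every $m\ge6$ there is a Ricci-flat Lorentzian metric with this property.
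\end{corollary}
\begin{proof}
The overall sign of the metric is irrelevant. In dimension five, signature $(5,0)$ is covered by Proposition~\ref{prop:A2} and signature $(4,1)$ by Proposition~\ref{prop:lorentz}. Signature $(3,2)$ is covered by $\SL(3,\mathbb{R})/\SO(2,1)$, in view of Lemma~\ref{lem:dual} and Proposition~\ref{prop:A2}. For $m>5$ take products with flat spaces and apply Lemma~\ref{lem:basic}\eqref{it:res}.

For the last claim, scale the metric $\g$ of $\SL(3,\mathbb{R})/\SO(3)$ so that its Ricci tensor is $-4\g$. The six-dimensional cone $-du^2+u^2\g$, $u>0$, is Ricci-flat, and its level sets of $u$ are totally umbilic and homothetic to $\g$. Apply Lemma~\ref{lem:basic}\eqref{it:res} to this cone and its products with Euclidean spaces.
\end{proof}

\section{Conclusion}\label{sec:con}

The change of behavior with dimension comes down to comparing two numbers. The cokernel of the symbol of $\D$ is the space of Weyl tensors of a hyperplane, which has dimension $0$, $10$, $35$ for $m=4$, $5$, $6$. The gauge identity can recover at most $\binom m2=6$, $10$, $15$ of these directions. In dimension four nothing needs to be recovered. In dimension five the two numbers agree, and the answer depends on the Weyl tensor. From dimension six on the gauge directions are too few. Among symmetric spaces, a potential exists only when one can be assembled from the primitives of parallel $2$-forms and the position vector of a flat factor.

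\subsection*{Future work}

Three questions remain in dimension five. Theorem~\ref{thm:five} assumes analyticity, and we do not know whether it holds for smooth metrics. We do not know whether every analytic Ricci-flat $5$-manifold has local Lanczos potentials; by Theorem~\ref{thm:five}, failure can only occur at points where the Weyl tensor is not regular. It would therefore also be useful to classify the Weyl tensors that are not regular, and in particular to decide whether each of them is fixed by a one-parameter group of rotations.

\end{document}
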